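# Successive Subspace Correction Methods for Smooth Convex Optimization Can Square the Condition Number

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Subspace correction methods [13, 14] come in two forms. A parallel method solves all local problems at the same iterate, whereas a successive method updates the iterate after each of them. For symmetric positive definite linear problems with exact local solvers and a fixed number $N$ of subspaces, a bound for the first form gives a bound for the second. If the additive Schwarz operator has condition number $\kappa$, then both methods halve the error in $O(\kappa)$ iterations [5, 13].

For smooth convex optimization, Park and Xu [10], building on [8], estimate the rate of the parallel method in terms of three quantities: the step size $\tau$, a stable decomposition constant for the Bregman distance, and the growth of the energy. These combine into one number $\kappa$, defined in (5) below, and $O(\kappa)$ iterations again halve the energy error. Their theory extends to randomized methods [6]. In [10, Section 6], they ask for a corresponding theory of successive methods.

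In this paper, we determine how far their estimates extend in that direction. We consider exact local problems, a relaxation parameter $\lambda\in(0,1]$, and a smoothness exponent $q\in(1,2]$. For fixed $N\ge3$ and $q$, and for large $\kappa$, we prove that the worst-case number of sweeps needed to halve the energy error is of order

$$T_*=\frac{\kappa}{\lambda}\min\left\{\kappa,\ \frac1{(1-\lambda)^{N-2}}\right\},\tag{1}$$

uniformly in $\lambda$. Thus the usual successive method ($\lambda=1$) can square the condition number, while any fixed under-relaxation removes the loss. For $\lambda=1$ and $\tau=1/N$, we also find the sharp joint dependence on $N\ge3$ and large $\kappa$. It is $N^{1/(q-1)}\kappa^2$ in general, and $N\kappa^{3/2}$ for strongly convex energies with $q=2$. Both orders are attained in $\mathbb R^3$.

Section 2 introduces the method and the assumptions. Section 3 proves the upper bounds, and Section 4 constructs the examples that attain them. Section 5 compares the results with earlier work, and Section 6 contains concluding remarks.

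## 2 Successive subspace correction methods

In this section, we recall the setting of [10] for exact local problems. Let $V=\sum_{j=1}^NV_j$, $N\ge2$, be a decomposition of a reflexive Banach space into closed subspaces. Let $F\colon V\to\mathbb R$ be convex, coercive, and Gâteaux differentiable, with a minimizer $u^*$. We write $[N]=\{1,\dots,N\}$ and

$$d(w;v)=F(v+w)-F(v)-\langle F'(v),w\rangle,\qquad \gamma_j(v)=F(v)-\min_{v+V_j}F.$$

We fix $\tau\in(0,1]$ satisfying the strengthened convexity condition [10, Equation (3)], which is equivalent to

$$d\Big(\tau\sum_{j=1}^Nw_j;v\Big)\le\tau\sum_{j=1}^Nd(w_j;v),\qquad v\in V,\ w_j\in V_j.\tag{2}$$

The choice $\tau=1/N$ is always admissible.

**Algorithm 1** (Successive subspace correction method). Choose $\lambda\in(0,1]$ and $u^{(0)}\in V$. For $n=0,1,2,\dots$, perform the following sweep.

1. Set $v^0=u^{(n)}$.
2. For $j=1,\dots,N$, let $z^j$ minimize $F$ over $v^{j-1}+V_j$, and set $v^j=(1-\lambda)v^{j-1}+\lambda z^j$.
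3. Set $u^{(n+1)}=v^N$.

Let $\zeta_n=F(u^{(n)})-F(u^*)$, assume $\zeta_0>0$, and put $e_n=\zeta_n/\zeta_0$. By convexity, all points generated by Algorithm 1 lie in

$$K_0=\{v\in V:F(v)\le F(u^{(0)})\}.$$

Let $R_0=\sup_{v\in K_0}\|v-u^*\|$, and let $K$ be the closed ball of radius $(1+1/\tau)R_0$ centered at $u^*$.

**Assumption 1 (Stable decomposition).** For some $q\in(1,2]$ and $C>0$,

$$\inf_{w=\sum_jw_j,\ w_j\in V_j}\ \sum_{j=1}^Nd(w_j;v)\le\frac Cq\|w\|^q,\qquad v,\,v+w\in K.\tag{3}$$

**Assumption 2 (Growth).** For some $p\in[q,\infty]$ and $R>0$,

$$\|v-u^*\|\le R\left(\frac{F(v)-F(u^*)}{\zeta_0}\right)^{1/p},\qquad v\in K_0.\tag{4}$$

The best constant in (3) is the constant $C_K$ of [10, Equation (14)]. As in [8], we use a set larger than $K_0$. Our examples satisfy (3) on all of $V$, so the lower bounds do not depend on this choice.

For $p=\infty$, we read (4) as $R\ge R_0$, which is the setting of [10, Theorem 2]. For $p<\infty$, it is the sharpness condition of [10, Theorem 3], with $R=(p\zeta_0/\mu_{K_0})^{1/p}$. In either case $R_0\le R$.

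We define

$$r=\frac q{q-1},\qquad \nu=\frac{1-q/p}{q-1},\qquad L=\tau^{1-q}C,\qquad \kappa=\left(\frac{LR^q}{\zeta_0}\right)^{\frac1{q-1}}.\tag{5}$$

Note that $r/q=r-1$ and $1+\nu=r(1-1/p)\le r$. We say that a problem *has condition number* $\kappa$ if (2)–(4) hold with constants giving this value. For a linear problem with the energy norm, $p=q=2$, and optimal constants, $\kappa$ is twice the condition number of the additive Schwarz operator.

We say that a method *has time scale* $T$ if

$$e_{n+1}\le e_n-\frac{e_n^{1+\nu}}T,\qquad n\ge0.$$

This implies $e_n\le1/2$ for $n\ge2^{r-1}T$. It also implies

$$e_n\le\Big(1-\frac1T\Big)^n\ \text{ if }p=q,\qquad e_n\le\Big(1+\frac{\nu n}T\Big)^{-1/\nu}\ \text{ if }p>q.\tag{6}$$

For the second bound, convexity of $x\mapsto x^{-\nu}$ gives $e_{n+1}^{-\nu}\ge e_n^{-\nu}+\nu/T$. The exponent $\beta=1/\nu$ is the one in [10, Theorems 2 and 3].

Assumptions 1 and 2 are in force for the rest of this section.

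**Lemma 1 (Partial sums).** *Let $v\in K_0$, $\|y\|\le R_0$, and $\epsilon>0$. There is a decomposition $y=\sum_jy_j$, $y_j\in V_j$, such that*

$$d\Big(\sum_{j\in I}y_j;v\Big)\le\tau\sum_{j=1}^Nd(y_j/\tau;v)\le\frac Lq\|y\|^q+\epsilon,\qquad I\subset[N].\tag{7}$$

*In particular, $d(y;v)\le\frac Lq\|y\|^q$, $\zeta_0\le LR_0^q$, and $\kappa\ge1$.*

*Proof.* The second inequality in (7) follows from (3) with $w=y/\tau$. The first follows from (2), with $w_j=y_j/\tau$ for $j\in I$ and $w_j=0$ otherwise. Now take $I=[N]$ and let $\epsilon\to0$. The choice $v=u^*$, $y=u^{(0)}-u^*$ gives the last two assertions. □

**Lemma 2 (Change of the derivative).** *If $v\in K_0$ and $z$ minimizes $F$ over $v+V_j$, then*

$$\langle F'(z)-F'(v),y\rangle\le\gamma_j(v)+d(y;v),\qquad y\in V,\tag{8}$$

*and $\|F'(z)-F'(v)\|\le2L^{1/q}\gamma_j(v)^{1/r}$.*

*Proof.* Since $F'(z)$ vanishes on $V_j$, convexity gives $F(v+y)\ge F(z)+\langle F'(z),y\rangle$, which is (8). By Lemma 1,

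$$\|F'(z)-F'(v)\|\le\frac{\gamma_j(v)}s+Ls^{q-1},\qquad 0<s\le R_0.$$

Take $s=(\gamma_j(v)/L)^{1/q}\le R_0$, or let $s\to0$ if $\gamma_j(v)=0$. □

The next lemma is the estimate of [8, 10] in the present notation. Together with (2), it shows that the parallel method with step size $\tau$ has time scale $r\kappa$.

**Lemma 3 (Available decrease).** *For $v\in K_0$ and $e=(F(v)-F(u^*))/\zeta_0$, we have*

$$\tau\sum_{j=1}^N\gamma_j(v)\ge\frac{\zeta_0e^{1+\nu}}{r\kappa}.$$

*Proof.* Apply Lemma 1 to $y=t(u^*-v)$ with $t\in[0,1]$. Summing the inequalities $\gamma_j(v)\ge-\langle F'(v),y_j/\tau\rangle-d(y_j/\tau;v)$ and using convexity and (4), we get

$$\tau\sum_{j=1}^N\gamma_j(v)\ge-\langle F'(v),y\rangle-\frac Lq\|y\|^q\ge\zeta_0\Big(te-\frac{\kappa^{q-1}}qt^qe^{q/p}\Big).$$

The choice $t=e^\nu/\kappa$ completes the proof. □

## 3 Convergence theorems

In this section, we bound the time scale of Algorithm 1. We use the convention $0^0=1$.

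**Theorem 1.** *Suppose that Assumptions 1 and 2 hold.*

*(a) Algorithm 1 has time scale $4^rN^{r-1}\kappa^2/\lambda$.*

*(b) If $\lambda<1$ or $N=2$, it also has time scale*

$$r+\frac{r\tau\kappa}{\lambda(1-\lambda)^{N-2}}.$$

*Proof.* Consider a sweep with $e_n>0$, and let $G=F(v^0)-F(v^N)$. Convexity gives

$$F(v^{j-1})-F(v^j)\ge\lambda\gamma_j(v^{j-1})\ge\lambda\gamma_j(v^j).\tag{9}$$

(a) Put $g_0=F'(v^0)$ and $g_j=F'(z^j)$. The point $z^j$ minimizes $F$ over $v^{j-1}+V_j=v^j+V_j$, so Lemma 2 applies at both $v^{j-1}$ and $v^j$. By (9) and Hölder's inequality,

$$\sum_{j=1}^N\|g_j-g_{j-1}\|\le4L^{1/q}\sum_{j=1}^N\gamma_j(v^{j-1})^{1/r}\le4(NL)^{1/q}(G/\lambda)^{1/r}.\tag{10}$$

For a decomposition $y=\sum_jy_j$, write $Y_i=\sum_{j\ge i}y_j$. Since $g_j$ vanishes on $V_j$, we have

$$-\langle g_0,y\rangle=\sum_{j=1}^N\langle g_j-g_0,y_j\rangle=\sum_{i=1}^N\langle g_i-g_{i-1},Y_i\rangle.\tag{11}$$

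Let $\|y\|\le(\zeta_0/L)^{1/q}$. Lemma 1 at $v=u^*$, with $\epsilon=\zeta_0/r$, gives a decomposition for which every $u^*+Y_i$ lies in $K_0$. Hence $\|Y_i\|\le R$, and (10) and (11) yield

$$(\zeta_0/L)^{1/q}\|g_0\|\le4R(NL)^{1/q}(G/\lambda)^{1/r}.$$

Convexity and (4) give $\zeta_0e_n^{1-1/p}\le R\|g_0\|$. Combining these two bounds and taking the $r$th power, we obtain

$$\zeta_0e_n^{1+\nu}\le4^rN^{r-1}\kappa^2G/\lambda.$$

(b) For $j\in[N]$, we have the convex combination

$$v^j=(1-\lambda)^{j-1}v^1+\sum_{i=2}^j\lambda(1-\lambda)^{j-i}z^i,\tag{12}$$

in which $F(z^i)\le F(v^1)$. For $j\ge2$, let $v^1+w_j$ minimize $F$ over $v^1+V_j$. Using (12) for $v^{j-1}$, we get

$$F(z^j)\le F\big(v^{j-1}+(1-\lambda)^{j-2}w_j\big)\le F(v^1)-(1-\lambda)^{j-2}\gamma_j(v^1).$$

Using (12) for $v^N$, we then obtain

$$F(v^1)-F(v^N)\ge\lambda(1-\lambda)^{N-2}\sum_{j=2}^N\gamma_j(v^1).$$

Add (9) with $j=1$, and apply Lemma 3 at $v^1$. Since $F(v^1)\ge F(v^N)$, it follows that

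$$e_{n+1}^{1+\nu}\le\frac{r\tau\kappa}{\lambda(1-\lambda)^{N-2}}(e_n-e_{n+1}).$$

The inequality $e_n^{1+\nu}-e_{n+1}^{1+\nu}\le r(e_n-e_{n+1})$ completes the proof. □

For the unrelaxed method, additional assumptions improve Theorem 1(a).

**Theorem 2.** *Suppose that Assumptions 1 and 2 hold and that $\lambda=1$.*

*(a) Let $p=q=2$, and suppose that $d(w;v)\ge\frac\mu2\|w\|^2$ for $v,v+w\in K_0$. Take $R^2=2\zeta_0/\mu$, so that $\kappa=2L/\mu$. Then Algorithm 1 has time scale $10\tau N^2\kappa^{3/2}$.*

*(b) Suppose that the decomposition in Lemma 1 can be chosen independently of $v\in K_0$, as it can for a direct sum. Then Algorithm 1 has time scale $rN^{r-1}\kappa$.*

*Proof.* We keep the notation of the preceding proof, now with $z^j=v^j$.

(a) Let $s_j=v^j-v^{j-1}$. Since $F(v^{j-1})-F(v^j)=d(-s_j;v^j)\ge\frac\mu2\|s_j\|^2$, we have $\sum_j\|s_j\|\le(2NG/\mu)^{1/2}$. For every $w_j\in V_j$, convexity gives $F(v^0+w_j)\ge F(v^j)+\langle g_j,v^0-v^j\rangle$. Using $\langle g_i,s_i\rangle=0$ and (10), we deduce

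$$\gamma_j(v^0)\le F(v^0)-F(v^j)+\sum_{i\le j}\langle g_j-g_i,s_i\rangle\le G+4N\sqrt\kappa\,G\le5N\sqrt\kappa\,G.$$

Summing over $j$ and applying Lemma 3 at $v^0$ proves the claim.

(b) By assumption, one decomposition satisfies (7) at all the points $v^{i-1}$. Thus (8) and (11) give

$$G\ge-\langle g_0,y\rangle-\frac{NL}q\|y\|^q,\qquad\|y\|\le R_0.$$

The proof of Lemma 3, with $NL$ in place of $L$, gives the result. □

## 4 Lower bounds

In this section, we show that Theorems 1 and 2(a) are sharp. The level sets in our examples are built from convex hulls of $N$ thin bodies, which are ellipsoids when $q=2$. Every point has a stable decomposition, taken from one of these bodies. However, the next subspace in the cyclic order always offers very little decrease.

Let $V$ be finite-dimensional. For $k\in[N]$, let $|\cdot|_k$ be the $\ell^q$-norm of the coordinates in some basis of $V$, and let $E_k$ be its closed unit ball. Let $|\cdot|_B$ be the norm whose unit ball is $B=\operatorname{conv}(E_1\cup\dots\cup E_N)$, and set

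$$F_B(u)=\frac1q|u|_B^q.$$

We denote the Bregman distance of $F_B$ by $d_B$.

**Lemma 4 (Convex hull energies).**

*(a) The functional $F_B$ is differentiable. For each $v\in V$, there is $k\in[N]$ such that*

$$d_B(w;v)\le\frac2q(\dim V+1)^{q-1}|w|_k^q,\qquad w\in V.$$

*(b) Let $P\in B$, and let $\ell$ be a linear functional with $\ell(P)=1$ and $\ell<1$ on $\bigcup_kE_k\setminus\{P\}$. Then $|P|_B=1$ and $F_B'(P)=\ell$. For every $v$, the unique minimizer of $F_B$ over $v+\ker\ell$ is $\ell(v)P$.*

*Proof.* (a) Put $F_k=|\cdot|_k^q/q\ge F_B$. By Carathéodory's theorem, $v$ is a convex combination of at most $\dim V+1$ points of $|v|_B\bigcup_kE_k$. One of them, say $x\in|v|_BE_k$, has weight $\theta\ge1/(\dim V+1)$. We have $F_k(x)\le F_B(v)$, and $F_B\le F_B(v)$ at the other points. We use the scalar inequality

$$|s+t|^q\le|s|^q+q|s|^{q-2}st+2|t|^q,$$

which holds because $s\mapsto|s|^{q-2}s$ is $(q-1)$-Hölder with constant at most $2$. It gives

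$$\begin{aligned}F_B(v+w)&\le\theta F_k(x+w/\theta)+(1-\theta)F_B(v)\\&\le F_B(v)+\langle F_k'(x),w\rangle+\frac2q\theta^{1-q}|w|_k^q.\end{aligned}$$

Hence $F_k'(x)$ is the only subgradient of $F_B$ at $v$, and (a) follows.

(b) The hypothesis extends to $B\setminus\{P\}$ by taking convex combinations. Since $B$ is symmetric, $F_B(u)\ge|\ell(u)|^q/q$, with equality exactly on $\mathbb RP$. This proves all the assertions. □

All examples below have $u^*=0$ and uniquely solvable local problems, and they satisfy (3) for all $v,w\in V$. By Lemma 4(a), they also satisfy the local smoothness condition [10, Assumption 1(d)]. Indices are taken modulo $N$.

**Theorem 3.** *Let $N\ge3$ and $q\in(1,2]$. There are constants $\kappa_0,c>0$, depending only on $N$ and $q$, with the following property. For every $\kappa\ge\kappa_0$, there are a problem on an $N$-dimensional Hilbert space and an initial guess such that:*

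*(i) the problem has condition number $\kappa$ with $\tau=1/N$, for every $p\in[q,\infty]$;*

*(ii) for every $\lambda\in(0,1]$, with $T_*$ given by (1), Algorithm 1 satisfies*

$$e_n\ge\frac23\exp\Big(-\frac{cn}{T_*}\Big),\qquad n\ge0.$$

*Proof.* We write the coordinates of $u\in V=\mathbb R^N$ as $u(i)$. For $a>0$ with $Na^r\le1/2$, set

$$V_j=\{u:u(j)=0\},\qquad\|u\|^2=u(1)^2+a^{-2}\sum_{i=2}^N\big(u(i)-u(1)\big)^2.$$

Let $a_{k,k-1}=a$, and let $a_{ki}=a^2$ for $i\notin\{k-1,k\}$. Define $P_k\in V$ by $P_k(k)=1$ and $P_k(i)=1-a_{ki}^r$ for $i\ne k$. We take

$$|u|_k^q=|u(k)|^q+\sum_{i\ne k}\left|\frac{u(i)-P_k(i)u(k)}{a_{ki}}\right|^q,\qquad F=F_B,\qquad u^{(0)}=P_N.\tag{13}$$

*Local problems.* For $u\in E_k$, we have $u(k)\le1$, with equality only at $P_k$. For $i\ne k$, Hölder's inequality gives

$$|u(i)|^r\le(1-a_{ki}^r)^r+a_{ki}^r<1.$$

By Lemma 4(b), the $j$th step of a sweep is therefore

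$$v\mapsto(1-\lambda)v+\lambda v(j)P_j.\tag{14}$$

Moreover, $\zeta_0=1/q$ and $K_0=B$.

*Condition number.* For $u\in E_k$ and $i\ne k$, we have $|u(i)-u(k)|\le a_{ki}^r+a_{ki}\le2a$. Hence $\|u\|\le4\sqrt N$ on $B$. By homogeneity, (4) holds with $R=4\sqrt N$ for every $p\ge q$.

Given $v$, choose $k$ as in Lemma 4(a). Split $w=w'+w''$, where $w'$ is obtained from $w$ by setting its $(k-1)$th coordinate to zero. Then $w'\in V_{k-1}$ and $w''\in V_k$. For all $i$, we have

$$|w(i)|\le2\|w\|,\qquad|w(i)-w(k)|\le2a\|w\|.$$

It follows that $|w''|_k\le2\|w\|/a$, and that each of the $N$ terms of $|w'|_k^q$ in (13) is at most $(4\|w\|/a)^q$. Thus (3) holds with $C=2(N+1)^q(4/a)^q$. With $\tau=1/N$, we obtain

$$\kappa=c_0a^{-r},\tag{15}$$

where $c_0$ depends only on $N$ and $q$. Every $\kappa\ge\kappa_0:=2Nc_0$ arises in this way.

*Iterates.* We represent each iterate as $v=\sum_km_kP_k$, starting from $m_N=1$ and $m_k=0$ for $k\ne N$. By (14), step $j$ multiplies all weights by $1-\lambda$ and then adds $\lambda v(j)$ to $m_j$. Put $M=\sum_km_k$. All entries of the vectors $P_k$ are at least $1-a^r$. Hence the weights remain nonnegative, $v(i)\ge(1-a^r)M$ for all $i$, and each step multiplies $M$ by at least $1-a^r$.

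Just before step $j$, either $m_{j+1}=0$, or each of the preceding $N-2$ steps has only multiplied $m_{j+1}$ by $1-\lambda$. Therefore

$$m_{j+1}\le(1-\lambda)^{N-2}(1-a^r)^{2-N}M\le2(1-\lambda)^{N-2}M.$$

Since $P_k(j)\ge1-a^{2r}$ unless $k=j+1$, we also have $v(j)\ge(1-a^{2r})M-a^rm_{j+1}$. Each step thus multiplies $M$ by at least $1-\delta$, where

$$\delta=\lambda\big(a^{2r}+2a^r(1-\lambda)^{N-2}\big)\le\frac12.$$

Finally, $|v|_B\ge|v(1)|\ge\frac56M$, so that

$$e_n\ge\frac{25}{36}(1-\delta)^{2Nn}\ge\frac23\exp(-4N\delta n).$$

By (15), $\delta\le(c_0^2+2c_0)/T_*$, which completes the proof. □

Theorems 1 and 3 together establish the order (1). For $p=q$, they also show that the worst-case asymptotic contraction factor is $1-\Theta(1/T_*)$.

**Example 1.** Take $\lambda=1$ in the problem (13), with an arbitrary initial guess. By (14), every sweep after the first multiplies the energy by exactly $(1-a^{2r})^{qN}$. If the subspaces are visited in the reverse order, the factor is $(1-a^r)^{qN}$. Reversing the order therefore changes the number of sweeps from order $\kappa^2$ to order $\kappa$. For linear problems, the two error propagation operators are adjoint and have the same norm and spectral radius.

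Now let $p>q$ and $\beta=1/\nu$. By (6), the parallel method satisfies $\zeta_n=O(An^{-\beta})$ with $A=\zeta_0\kappa^\beta$. Up to a factor depending on $p$ and $q$, this $A$ is the constant in [10, Theorems 2 and 3(b)]. It equals $LR^q$ for $p=\infty$, and $(L^p(p/\mu_{K_0})^q)^{1/(p-q)}$ otherwise. With the same constant, the unrelaxed successive method attains exactly half the exponent.

**Corollary 1.** *Let $N\ge3$, $p>q$, and $\lambda=1$. Under Assumptions 1 and 2, we have $\zeta_n\le c_1An^{-\beta/2}$ for $n\ge1$. Conversely, for each $n\ge1$, there is a problem satisfying these assumptions with $\zeta_n\ge c_2An^{-\beta/2}$. The constants $c_1,c_2>0$ depend only on $N$, $p$, and $q$.*

*Proof.* Theorem 1(a) and (6) give $e_n\le c_1\min\{1,(\kappa^2/n)^\beta\}\le c_1(\kappa^2/n)^{\beta/2}$. For the converse, apply Theorem 3 with $\kappa=\kappa_0\sqrt n$. □

The next theorem shows that the powers of $N$ in Theorems 1(a) and 2(a) are also sharp when $\lambda=1$ and $\tau=1/N$.

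**Theorem 4.** *Let $q\in(1,2]$, $\lambda=1$, and $\tau=1/N$. There are $\kappa_0,c>0$, depending only on $q$, such that the following hold for all $N\ge3$ and $\kappa\ge\kappa_0$.*

*(a) There are a problem on Euclidean $\mathbb R^3$ and an initial guess, with condition number $\kappa$ for every $p\in[q,\infty]$, such that*

$$e_n\ge\exp\Big(-\frac{cn}{N^{r-1}\kappa^2}\Big),\qquad n\ge0.$$

*(b) If $q=2$, there are a problem on a three-dimensional Hilbert space and an initial guess, satisfying the assumptions of Theorem 2(a) with condition number $\kappa$, such that*

$$e_n\ge\exp\Big(-\frac{cn}{N\kappa^{3/2}}\Big),\qquad n\ge0.$$

*Proof.* We write $u=(t,x)\in\mathbb R\times\mathbb R^2$ and denote Euclidean norms by $|\cdot|$. Let $b\in(0,1]$, and let $a>0$ be sufficiently small. The bound on $a$ and all implicit constants depend only on $q$.

Put $\phi=\pi/N$. Let $\xi_k$, $\sigma_k$, and $\xi_k^\perp$ be the unit vectors in $\mathbb R^2$ at angles $2k\phi$, $(2k+1)\phi$, and $2k\phi+\pi/2$, respectively. Set

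$$\epsilon_1=2^{r+1}a^r,\qquad\epsilon_2=\frac{(ab\sin2\phi)^r}{2\sin^2\phi}\in(0,2a^r],$$

and define

$$\begin{gathered}P_k=(t_0,x_k)=\Big(1-\epsilon_1\cos\phi-\epsilon_2,\ \frac{\epsilon_1\sigma_k+\epsilon_2\xi_k}a\Big),\\Q_k=(a\cos\phi,-\sigma_k),\qquad S_k=(0,b\xi_k^\perp).\end{gathered}$$

Since $r\ge2$, we have $t_0=1+O(a^2)$ and $|x_k|=O(a)$. Thus $P_k,Q_k,S_k/b$ differ by $O(a)$ from the unit vectors $(1,0),(0,-\sigma_k),(0,\xi_k^\perp)$, whose determinant has modulus $\cos\phi\ge1/2$. Hence $P_k,Q_k,S_k$ form a basis, which we use to define $|\cdot|_k$. We have

$$|w|_k\lesssim|w|/b\quad\text{for all }w,\qquad|u|\le4\quad\text{for }u\in B.\tag{16}$$

*Supporting functionals.* Let $\ell_j(t,x)=t+a\xi_j\cdot x$. For $j=k+i$ with $0\le i\le N-1$, direct calculation gives

$$\ell_j(P_k)=1-\eta_i,\qquad\ell_j(Q_k)=a\rho_i,\qquad\ell_j(S_k)=ab\sin(2i\phi),$$

where

$$\rho_i=2\sin(i\phi)\sin((i-1)\phi)\in[0,2],\qquad\eta_i=\epsilon_1\rho_i+2\epsilon_2\sin^2(i\phi).$$

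For $i=0$, these values are $1,0,0$. So $\ell_k\le1$ on $E_k$, with equality only at $P_k$. For $i\ge1$, we have $0<\eta_i<1$, and we claim that

$$(a\rho_i)^r+|ab\sin(2i\phi)|^r\le\eta_i.\tag{17}$$

For $i=1$, this is an equality, since $\eta_1=(ab\sin2\phi)^r$. For $i\ge2$, we have $\sin(i\phi)\le\sin((i-1)\phi)+\sin\phi\le2\sin((i-1)\phi)$. Therefore

$$|\sin(2i\phi)|^r\le4\sin^2(i\phi)\le4\rho_i.$$

The left side of (17) is then at most $(2^{r-1}+4)a^r\rho_i\le\epsilon_1\rho_i$, which proves the claim.

By Hölder's inequality, $|\ell_j|^r\le(1-\eta_i)^r+\eta_i<1$ on $E_k$ for $k\ne j$. Consequently, Lemma 4(b) applies to each pair $(\ell_j,P_j)$.

*Stable decomposition.* Consider subspaces of the form

$$V_j=\{(t,x):t+h_j\cdot x=0\},\tag{18}$$

where $h_j$ is the rotation of $h_0$ through $2j\phi$, and $a/4\le|h_0|\le a$. Given $w=(t,x)$ and $k$, put

$$\alpha_j=-\frac{2t\,h_j\cdot\sigma_k}{|h_0|^2},\qquad t_j=-h_j\cdot(x+\alpha_j\sigma_k),\qquad w_j=\frac1N(t_j,\,x+\alpha_j\sigma_k)\in V_j$$

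for $j\in[N]$. Since $N\ge3$, we have $\sum_jh_j=0$ and $\sum_j(h_j\cdot\sigma_k)^2=N|h_0|^2/2$. Hence $\sum_jw_j=w$. Moreover,

$$|\alpha_j|\le8|t|/a,\qquad|t_j|\le|x|+2|t|,\qquad Nw_j=(t_j+\alpha_ja\cos\phi,\,x)-\alpha_jQ_k.\tag{19}$$

Using (16) and $|Q_k|_k=1$, we get $N|w_j|_k\lesssim|w|/b+|t|/a$. For any $v$, choosing $k$ as in Lemma 4(a) yields

$$\sum_{j=1}^Nd_B(w_j;v)\lesssim N^{1-q}\Big(\frac{|w|}b+\frac{|t|}a\Big)^q.\tag{20}$$

*Proof of (a).* Take $b=a$, $F=F_B$, $V_j=\ker\ell_j$, and $u^{(0)}=P_N$. By (16) and (20), we may take $R=4$ and $C=c'N^{1-q}a^{-q}$, with $c'$ depending only on $q$. Since $\zeta_0=1/q$, the condition number is a constant multiple of $a^{-r}$, and it takes every sufficiently large value.

By Lemma 4(b), step $k+1$ maps $sP_k$ to $(1-\eta_1)sP_{k+1}$. Therefore

$$e_n=(1-\eta_1)^{qNn},\qquad\eta_1=(a^2\sin2\phi)^r\lesssim N^{-r}\kappa^{-2},$$

which proves (a).

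*Proof of (b).* Take $b=\sqrt a$, $u^{(0)}=P_N$, and

$$\|(t,x)\|^2=t^2+a|x|^2,\qquad F=F_B+\frac12\|\cdot\|^2,\qquad V_j=\ker F'(P_j).$$

Then $F$ is strongly convex with $\mu=1$. By Lemma 4(b),

$$F'(P_j)=\big(1+t_0,\ a(\xi_j+x_j)\big).$$

The subspaces thus have the form (18), with $h_j=a(\xi_j+x_j)/(1+t_0)$. Since $|w|^2\le\|w\|^2/a$, the right side of (20) is $O(N^{-1}a^{-2}\|w\|^2)$. By (19), the same bound holds for $\sum_j\|w_j\|^2$. We may therefore take $C=c'N^{-1}a^{-2}$, which gives $\kappa=2c'a^{-2}$.

The functional $F$ is even, strictly convex, and homogeneous of degree two. Hence its unique minimizer over $P_k+V_{k+1}$ is $sP_{k+1}$, where

$$s=\frac{\langle F'(P_{k+1}),P_k\rangle}{\langle F'(P_{k+1}),P_{k+1}\rangle}=1-\frac{\eta_1+a|x_0|^2(1-\cos2\phi)}{1+t_0^2+a|x_0|^2}.$$

Since $\eta_1=a^3\sin^22\phi$ and $|x_0|=O(a)$, we have $0<1-s\lesssim a^3N^{-2}\lesssim\kappa^{-3/2}N^{-2}$. By homogeneity, $e_n=s^{2Nn}$, which proves (b). □

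## 5 Comparison to existing works

In this section, we relate our results to earlier analyses of successive methods.

The estimates in [4, 12] use a decomposition that is stable in norm, together with a strengthened Cauchy–Schwarz inequality. The identity (11) is the summation argument of those works; see also [1]. Our proof of Theorem 1(a) shows that the single constant $C$ controls both the smoothness of $F$ and the norm stability of the decomposition. Each contributes one factor $\kappa$, and Theorem 3 shows that their product cannot be avoided. By Theorems 1(b) and 2(b), the loss requires at least three subspaces and a decomposition in (3) that depends on $v$.

The favorable behavior of two blocks was observed in [1]. Under-relaxed successive methods were used for total variation minimization in [3]. Theorems 1(b) and 3 quantify how much relaxation is needed in the present setting. In particular, $\lambda=\tau=1/N$ gives time scale $r(1+3\kappa)$, which is comparable to that of the parallel method.

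Recently, Park [9] extended the Xu–Zikatanov identity to the sum of a quadratic and a convex functional on a Hilbert space. The identity is formulated in terms of paths of local corrections, and the upper bound in [9, Proposition 3.4] assumes a decomposition condition along these paths. Our results concern what can be deduced from the pointwise condition (3) that governs the parallel method.

The closest lower bounds known to us concern cyclic coordinate descent. Sun and Ye [11] proved a gap of order $N^2$ between cyclic and randomized updates on quadratic problems, and a loss proportional to the number of blocks is proved in [7]. These gaps are bounded when $N$ is fixed, whereas the gap in Theorem 3 is unbounded already for $N=3$. The equally spaced normals in Theorem 4 come from a familiar slow configuration for the cyclic Kaczmarz method; see [11]. Convex counterexamples built from prescribed level sets appear in [2], where they show that the iterates can fail to converge.

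Finally, some restriction on the local problems is necessary. For the general inexact local problems of [10], no bound in terms of the constants of the parallel theory is possible.

**Example 2.** Let $V=V_1=V_2=\mathbb R$, $F(u)=u^2/2$, and $M>1$. Consider the local energies

$$F_j(w;v)=F(v)+vw+\frac{m_j(v)}2w^2.$$

Set $m_j(v)=M$ if $v=(1-1/M)^{2n+j-1}$ for some integer $n\ge0$, and $m_j(v)=1$ otherwise. Then [10, Assumption 1] holds with $\omega=1$ and $q=2$. At every $v$, at least one $m_j(v)$ equals $1$, so the stable decomposition constant of [10] is at most $1$. Nevertheless, the unrelaxed successive method started at $1$ gives $u^{(n)}=(1-1/M)^{2n}$, which is arbitrarily slow as $M\to\infty$.

## 6 Conclusion

We determined the worst-case order of successive subspace correction with exact local problems in terms of the constants of the parallel theory [8, 10]. For a fixed number $N\ge3$ of subspaces, the unrelaxed method can need order $\kappa^2$ sweeps, and order $\kappa^{3/2}$ under strong convexity with $q=2$. Under-relaxation restores the order $\kappa$, with the transition given by (1).

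Several questions remain. The dependence on $N$ was shown to be sharp only for $\lambda=1$ and $\tau=1/N$, and it may be milder when $\tau$ is bounded below independently of $N$. We did not treat over-relaxation. It would also be useful to know whether the loss occurs for standard overlapping decompositions of a nonlinear partial differential equation.
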